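# A Hybrid Causal Search Algorithm That Is Complete for Verma Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal DAG with latent variables imposes equality constraints on the measured variables that go beyond conditional independence. These Verma constraints can settle causal questions that the partial ancestral graph leaves open, but *FCI*, *GFCI* and their successors do not use them. We describe a hybrid algorithm, *GNCI*, that follows one run of *GES* with tests on small margins and five orientation rules. For discrete variables, under faithfulness assumptions, we prove that its large sample output has exactly the equality constraints of the true causal graph. Suppose each set of variables linked by confounding has at most $k+1$ members when its parents are included. Then the number of tests is $2^{O(k^2)}n$, and for fixed $k$ the work after *GES* is polynomial in the number $n$ of variables. The proof also characterizes when two causal graphs have the same equality constraints.

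## 1. Introduction

Conditional independence is only part of the evidence that observational data provide about a confounded system. Consider the graph

$$a\to x\to m\to y,\qquad a\to m,\qquad x\leftrightarrow y, \tag{1}$$

where the bidirected edge stands for a latent common cause. It entails no conditional independence, so its partial ancestral graph (PAG) is complete and unoriented. Yet it entails that $\sum_x P(x\mid a)P(y\mid a,x,m)$ does not depend on $a$ (Robins, 1986; Verma and Pearl, 1990). As Section 5 shows, this constraint is enough to identify the effect of $m$ on $y$ without knowing the graph.

Searching for such constraints is difficult because each is an independence in a reweighted distribution, and the correct weights depend on the unknown graph. Once constraints have been found, they must also be assembled into one graph.

Ogarrio, Spirtes and Ramsey (2016) showed that the output of a DAG search that ignores confounding can be repaired to give the true PAG. We show that it can be repaired further, to give a graph with all the equality constraints of the truth. We call the resulting algorithm *Greedy Nested Causal Inference* (*GNCI*).

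Earlier algorithms are reviewed in Section 2, and the assumptions are stated in Section 3. Section 4 gives the algorithm and its proof, Section 5 works through an example, and Section 6 discusses limitations.

## 2. State of the Art Algorithms

*FCI* (Spirtes et al., 1999), *FCI+* (Claassen et al., 2013), *L-MARVEL* (Akbari et al., 2021), *GFCI* (Ogarrio et al., 2016) and *FCIT* (Ramsey et al., 2025) all aim at the PAG. None can distinguish (1) from a complete graph.

The *nested Markov model* (Tian and Pearl, 2002; Richardson et al., 2023) includes the Verma constraints. Evans (2018) proved that for discrete variables it includes every equality constraint. Shpitser et al. (2009) use Verma constraints to test edges of a given graph, and Bhattacharya and Nabi (2022) use them to test the front-door model. Chen and Shpitser (2026) select direct causes in reweighted distributions.

Searches over whole graphs include the local score search of Shpitser et al. (2012) and the continuous optimization of Bhattacharya et al. (2021) for linear models. Neither is guaranteed to reach the optimum. To our knowledge, the only general method previously known to recover the nested model is exhaustive search, and no graphical characterization of nested Markov equivalence has been published.

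Several of our tools have precedents. Parametrizing sets and their connection with tangent spaces are due to Evans (2018). Hu and Evans (2020) use such sets to characterize equivalence of ancestral graphs, and Evans (2020) compares models beyond first order. Our ordering step follows the sink elimination of Dor and Tarsi (1992). Its proof adapts the mark changes of Zhang and Spirtes (2005) and the visible edges of Zhang (2008).

## 3. Assumptions and Output

Let $O$ be a set of $n$ measured variables. Variable $v$ has $\rho_v$ states, where $2\le\rho_v\le\rho$. We write $A+x$ and $A-x$ for adding and removing one element of a set.

A *diagram* is a graph with directed and bidirected edges and no directed cycle. A pair of vertices may carry one edge of each kind. Vertices joined by $\leftrightarrow$ are *siblings*, and $u\ast\!\!\to v$ means $u\to v$ or $u\leftrightarrow v$. Every vertex is its own ancestor and descendant.

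For a vertex set $C$, $\mathrm{pa}(C)$ is the set of parents of members of $C$. A *sink* of $C$ is a member with no child in $C$. The *districts* of $C$ are its components under the bidirected edges inside $C$. We call $C$ *connected* if it has exactly one district.

The *latent projection* of a graph on a set $F$ has $u\to v$ if some directed path from $u$ to $v$ has its interior outside $F$. It has $u\leftrightarrow v$ if some path without colliders, into both $u$ and $v$, has its interior outside $F$. The *true diagram* $G$ is the latent projection of the causal DAG on $O$. Its *width* $k$ is the largest value of $|D\cup\mathrm{pa}(D)|-1$ over districts $D$ of $O$.

**The nested model.** A *kernel* for $R\subseteq O$ is a positive conditional distribution of $R$ given $O\setminus R$. Given a diagram $G$, put $\mathcal N_\emptyset=\{1\}$. A kernel $q$ for $R\neq\emptyset$ belongs to $\mathcal N_R$ if:

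- it depends only on $R\cup\mathrm{pa}(R)$;
- summing out any sink $s$ of $R$ gives a member of $\mathcal N_{R-s}$;
- when $R$ has several districts $D$, it is a product of one member of each $\mathcal N_D$.

The nested model is $\mathcal N(G)=\mathcal N_O$. In the last clause, the factor for $D$ must be the product of the conditionals of its members given their predecessors in a topological order. So $\mathcal N(G)$ is defined by an explicit finite list of rational identities. For a DAG, it is the set of positive distributions Markov to that DAG.

**Parametrizing sets.** A *witness* of a nonempty set $A$ is a connected set $C$ such that

$$\text{every sink of } C \text{ is in } A,\qquad\text{and}\qquad A\subseteq C\cup\mathrm{pa}(C).$$

A set with a witness is *parametrizing*, and $\mathcal A(G)$ is the family of these sets. (The usual definition asks for an intrinsic witness. It gives the same family, because the intrinsic closure of a witness is a witness.) We use two observations throughout.

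- **(W1)** In any topological order, the last member of $A$ belongs to every witness of $A$. Otherwise it would be a proper ancestor of a sink of the witness.
- **(W2)** The union of two intersecting connected sets is connected, and a sink of the union is a sink of each of the two sets that contains it. With (W1), this shows that every parametrizing set has a largest witness.

We rely on the following published results.

**Theorem 1**

(a) *A positive margin of a distribution Markov to a DAG lies in the nested model of the latent projection. Adding edges to a diagram can only enlarge its nested model* (Richardson et al., 2023).

(b) *$\mathcal N(G)$ is a smooth embedded manifold of dimension $d=\sum_{A\in\mathcal A(G)}\prod_{v\in A}(\rho_v-1)$, parametrized by a polynomial map on an open subset of $\mathbb R^d$* (Evans, 2018; Evans and Richardson, 2019).

(c) *If the latent variables have enough states, the margins on $O$ of the causal DAG's distributions satisfy the same polynomial identities as $\mathcal N(G)$* (Evans, 2018).

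(d) *Every diagram $G$ has a maximal arid projection $G^\dagger$ with the same nested model and the same ancestor relation. It contains every directed edge of $G$ and has at most one edge per pair. A pair is adjacent in $G^\dagger$ exactly when it is parametrizing* (Shpitser et al., 2018).

We assume that there is no feedback or selection bias, that sampling is i.i.d., and that the distribution $P$ of $O$ is positive. We make the Causal Markov and Causal Faithfulness Assumptions, so independence in $P$ coincides with d-separation in the causal DAG. We also need the corresponding assumption for Verma constraints.

**Nested Faithfulness Assumption:** For every diagram $G'$ over $O$, if $P\in\mathcal N(G')$ then $\mathcal N(G)\subseteq\mathcal N(G')$.

When the latent variables have enough states, this holds for almost all parameters of the causal DAG. Indeed, by Theorem 1(c), each of the finitely many ways for it to fail requires a nonzero polynomial in those parameters to vanish.

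The goal is to output a diagram $\hat G$ with $\mathcal N(\hat G)=\mathcal N(G)$.

## 4. The *GNCI* Algorithm

### 4.1 *GES*

We use one property of Greedy Equivalence Search.

**Theorem 2** *Suppose $P$ is a margin of a distribution that is Markov and faithful to a DAG. With a locally consistent score, in the large sample limit, GES returns the pattern of a DAG $H$ whose model contains $P$ and properly contains no other DAG model containing $P$* (Chickering and Meek, 2002, Theorem 4 and Proposition 1).

We call the members of $\mathcal A(H)$ *windows*. A window consists of a vertex and some of its parents in $H$.

For a diagram $L$ over $F\subseteq O$, form $\bar L$ by adding the remaining vertices one at a time, each as a child of all vertices already present. By the definition of the nested model, $P\in\mathcal N(\bar L)$ exactly when the margin $P_F$ is in $\mathcal N(L)$.

With sample size $N$, we *accept* $L$ if the empirical margin on $F$ is positive and satisfies each identity of $\mathcal N(L)$ to within $N^{-1/4}$. Almost surely, this test is correct for all large $N$.

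### 4.2 Generalized Colliders

A vertex $x$ *completes* a nonempty set $A$ if $A$ is not parametrizing but $A+x$ is. For example, an unshielded collider completes the pair formed by its two neighbors when that pair is not parametrizing.

- **(W3)** If $x$ completes $A$, then $x$ is a sink of every witness of $A+x$. Otherwise that set would be a witness of $A$.

Suppose that $x$ completes $A$, that $S$ is parametrizing, and that $x\in S\subseteq A+x$. We say that $x$ is *internal* to $S$ if it belongs to a witness of $S$. Lemma 4 shows that this can be read from any larger model in which $A$ is still not parametrizing. Such a model plays the role that a separating set plays in *FCI*.

### 4.3 Greedy Nested Causal Inference (*GNCI*)

The algorithm puts marks on the edges of an initially unoriented graph $Q$ by the following rules.

- **R1.** Suppose $x$ completes $A$ and is adjacent to $w\in A$. If $x$ is internal to $\{x,w\}$, mark $w\ast\!\!\to x$. Otherwise mark $x\to w$.
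- **R2.** Suppose adjacent vertices $x,y$ both complete $A$, and R1 marked $y\to w$ and $w\ast\!\!\to x$ for some $w\in A$. Mark $y\ast\!\!\to x$.
- **R3.** Suppose $x,m,y$ are pairwise adjacent, $x$ completes $A$, and $m,w\in A$. Suppose R1 marked $x\to m$, and $x$ is internal to $\{x,m,w\}$. Suppose finally that either $y=w$, or $y$ completes $A$ and R1 marked $y\to w$ and $m\ast\!\!\to y$. Mark $m\to y$ and $x\leftrightarrow y$, and *record* $(x,m,y)$.
- **R4.** Suppose $p\ast\!\!\to q$ is marked, and $(p,q,r)$ is an unshielded triple that R1 did not mark as a collider. Mark $q\to r$.
- **R5.** Suppose $p\leftrightarrow x$ and $p\to q$ are marked, $q$ is adjacent to $x$, and $(p,q,x)$ was not recorded. Mark $x\ast\!\!\to q$.

It then builds an order from the end. For $z\in U\subseteq O$, let $Q_z$ be $Q$ with arrowheads added at $z$ on all edges between $z$ and $U$. The *forced* pairs are the smallest set of ordered adjacent pairs closed under these clauses:

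- **F1.** If $(x,m,y)$ was recorded, then $(x,m)$ and $(m,y)$ are forced.
- **F2.** The pair $(s,c)$ is forced if $c\ast\!\!\to s$ is not marked in $Q$, and $p\ast\!\!\to s$ is marked in $Q_z$ for some $p\ne c$ not adjacent to $c$.
- **F3.** The pair $(s,c)$ is forced if $c\ast\!\!\to s$ is not marked in $Q$, and $p\leftrightarrow s$ is marked in $Q_z$ for some $p$ with $(p,c)$ forced.

The vertex $z$ is *eligible in $U$* if no pair $(z,c)$ with $c\in U$ is forced.

**Algorithm 1: Greedy Nested Causal Inference (*GNCI*)**

> **Data:** a sample from $P$
>
> **Result:** a diagram $\hat G$
>
> **A.** Run *GES*, and let $H$ be any DAG in its output pattern.
>
> **B.** Test every diagram $L$ over every window. Let $\mathcal L$ consist of $H$ and the diagrams $\bar L$ for accepted $L$.
>
> **C.** Let $\mathcal A$ consist of the windows that are parametrizing in every member of $\mathcal L$. Whenever $\emptyset\ne A\notin\mathcal A$ and $A+x\in\mathcal A$, choose a member of $\mathcal L$ in which $A$ is not parametrizing. Read from it whether $x$ is internal to each $S\in\mathcal A$ with $x\in S\subseteq A+x$.
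>
> **D.** Let the edges of $Q$ be the pairs in $\mathcal A$. Apply R1, R2 and R3 wherever possible, in that order. Then apply R4 and R5 until nothing changes.
>
> **E.** Set $U=O$. While $U\ne\emptyset$, choose any $z$ eligible in $U$, place it after all other members of $U$, and remove it from $U$.
>
> **F.** For each edge of $Q$ with $u$ before $v$, output $u\leftrightarrow v$ if $Q$ has an arrowhead at $u$ on that edge, and $u\to v$ otherwise.

### 4.4 Proof of Correctness

We first show that Steps A–C recover the parametrizing sets and internal vertices of $G$. We then show that Steps D–F turn this information into an equivalent diagram.

Let $\mu=\prod_v\mu_v$ be a positive product distribution. Let $\phi_v$ be a function of variable $v$ with mean zero under $\mu_v$, and put $\phi_S=\prod_{v\in S}\phi_v$.

**Lemma 3** *Let $W$ and $C$ be witnesses of $S$ and $T$ in a diagram. For small $\varepsilon$, its nested model contains $\mu(1+\varepsilon\phi_S)$. It also contains*

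$$
\begin{aligned}
P_+&=\mu\,(1+\varepsilon\phi_S+\varepsilon\phi_T) &&\text{if } W\cap C\ne\emptyset,\\
P_\times&=\mu\,(1+\varepsilon\phi_S)(1+\varepsilon\phi_T) &&\text{if } W\cap C=\emptyset.
\end{aligned}
$$

**Proof** Take any of the three expressions. For $R\subseteq O$, obtain $q_R$ from it by replacing $\mu$ with $\prod_{v\in R}\mu_v$, replacing $\phi_S$ with $0$ unless $W\subseteq R$, and replacing $\phi_T$ with $0$ unless $C\subseteq R$. Then $q_R$ depends only on $R\cup\mathrm{pa}(R)$.

Let $s$ be a sink of $R$. If $W\subseteq R$, then $s\in S$ exactly when $s\in W$, and the same holds for $T$ and $C$. In particular, when the term $\phi_S\phi_T$ is present, $s$ is not in both $S$ and $T$. Hence summing $s$ out of $q_R$ gives $q_{R-s}$.

A connected subset of $R$ lies in one district, and two intersecting connected subsets lie in the same district. Hence $q_R$ is the product of the $q_D$ over the districts $D$ of $R$. By induction on $|R|$, we have $q_R\in\mathcal N_R$. ■

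**Lemma 4** *Let $G_1,G_2$ be diagrams with $\mathcal N(G_1)\subseteq\mathcal N(G_2)$.*

(a) *$\mathcal A(G_1)\subseteq\mathcal A(G_2)$.*

(b) *If $\mathcal A(G_1)=\mathcal A(G_2)$, then $\mathcal N(G_1)=\mathcal N(G_2)$.*

(c) *Suppose $x$ completes $A$ in both diagrams, $S\in\mathcal A(G_1)$, and $x\in S\subseteq A+x$. Then $x$ belongs either to all witnesses of $S$ in both diagrams, or to none.*

**Proof** (a) As the functions $\phi_v$ vary, the functions $\phi_B$ span a space of dimension $\prod_{v\in B}(\rho_v-1)$. For distinct sets $B$ these spaces are orthogonal under $\mu$. By Lemma 3 and the dimension in Theorem 1(b), the tangent space of $\mathcal N(G_i)$ at $\mu$ is exactly the span of the vectors $\mu\phi_B$ with $B\in\mathcal A(G_i)$. Inclusion of the tangent spaces gives (a).

(b) The manifolds have equal dimension, so the first is open in the second. The identities defining $\mathcal N(G_1)$ therefore hold on a nonempty open set of parameters of $\mathcal N(G_2)$. Being rational, they hold for all its parameters.

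(c) Put $T=A+x$. In either diagram, let $W$ and $C$ be witnesses of $S$ and $T$. By (W3), $x\in C$. If $W$ meets $C$, then $W\cup C$ is a witness of $T$, so $x$ is one of its sinks. Then $x\notin\mathrm{pa}(W)$, and hence $x\in W$. Thus $W$ meets $C$ exactly when $x\in W$.

If (c) fails, Lemma 3 puts both $P_+$ and $P_\times$ in $\mathcal N(G_2)$ for all small $\varepsilon$. Both tend to $\mu$, so the secant vector

$$(P_\times-P_+)/\varepsilon^2=\mu\,\phi_S\phi_T$$

is tangent to $\mathcal N(G_2)$ at $\mu$. Since $A\notin\mathcal A(G_2)$, this requires $\mathbb E_\mu[\phi_S\phi_T\phi_A]=0$.

Choose $\mu_v$ to give one state probability $1/3$, and let $\phi_v$ be the indicator of that state minus $1/3$. Its third moment is nonzero, so

$$\mathbb E_\mu[\phi_S\phi_T\phi_A]=\mathbb E\phi_x^2\prod_{v\in S-x}\mathbb E\phi_v^3\prod_{v\in A\setminus S}\mathbb E\phi_v^2\ne0,$$

a contradiction. ■

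For a topological order $\sigma$ of $G$, let $\Delta(v)$ be the district of $v$ in the initial segment ending at $v$. Put $F(v)=\Delta(v)\cup\mathrm{pa}(\Delta(v))$. Let $G_\sigma$ be the DAG in which $v$ has parents $F(v)-v$. Then $P$ is Markov to $G_\sigma$ (Richardson, 2003).

Claassen and Heskes (2012) sketch a claim related to the next lemma for DAGs with the fewest parameters.

**Lemma 5** *Let $H$ be as in Theorem 2. Then $\mathcal N(H)=\mathcal N(G_\sigma)$ for some topological order $\sigma$ of $G$.*

**Proof** Let $v_1,\dots,v_n$ be a topological order of $H$. Let $I_i$ be the set of ancestors in $G$ of $v_1,\dots,v_i$. These sets are nested, so some topological order $\sigma$ of $G$ has them all as initial segments.

The *augmented graph* of $G$ on $I_i$ is the union of the cliques $D\cup\mathrm{pa}(D)$ over districts $D$ of $I_i$. Each such district is $\Delta(v)$ for its last vertex $v$, and each $\Delta(v)$ with $v\in I_i$ lies in such a district. So the augmented graph equals the moral graph of $G_\sigma$ on $I_i$.

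In $P$, the variable $v_i$ is independent of its other predecessors given its parents in $H$. By faithfulness and the augmentation criterion (Richardson, 2003), those parents separate $v_i$ from its other predecessors in the augmented graph on $I_i$. Hence $G_\sigma$ entails the same independence. It follows that $P\in\mathcal N(G_\sigma)\subseteq\mathcal N(H)$, and Theorem 2 gives equality. ■

**Lemma 6** *In the large sample limit there are at most $n2^k$ windows, each of size at most $k+1$. Step C finds $\mathcal A=\mathcal A(G)$ and correctly determines the internal vertices of $G$.*

**Proof** By Lemmas 4(a) and 5, $\mathcal A(H)=\mathcal A(G_\sigma)$. This gives the bounds, and shows that every $F(v)$ is a window. By Nested Faithfulness, the model of each member of $\mathcal L$ contains $\mathcal N(G)$. Hence $\mathcal A(G)\subseteq\mathcal A$.

Conversely, let $A\notin\mathcal A(G)$ be nonempty, with last member $v$ in $\sigma$. Let $L$ be the latent projection of $G$ on $F=A\cup F(v)$. By Theorem 1(a), $P_F\in\mathcal N(L)$.

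Every parent of $\Delta(v)$ is in $F$. Every sibling of a member of $\Delta(v)$ that is an ancestor of $F$ comes no later than $v$, so it is in $\Delta(v)$. Projection therefore creates no new edge into $\Delta(v)$. By (W1), a witness of $A$ in $L$ would lie in $\Delta(v)$, and so would be a witness in $G$. Thus $A\notin\mathcal A(L)$, and by (W1), $A\notin\mathcal A(\bar L)$.

If $A$ is a window, then $A\subseteq F(v)$, so $F=F(v)$ is a window and $\bar L\in\mathcal L$. Hence $A\notin\mathcal A$. The claim about internal vertices is Lemma 4(c). ■

For Lemmas 7–12, $G$ may be any diagram. We assume only that Steps D–F are given its family $\mathcal A=\mathcal A(G)$ and its internal vertices.

Let $\mathcal E$ be the set of diagrams with model $\mathcal N(G)$ that have exactly one edge on each pair in $\mathcal A$, and no other edges. It contains $G^\dagger$. By Lemma 4, all its members have the parametrizing sets and internal vertices of $G$.

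Let $x\leftrightarrow y$ be an edge of $E\in\mathcal E$, and let $E^+$ be $E$ with $x\to y$ added. The arrowhead at $x$ is *removable* if $E^+$ is acyclic and $\mathcal A(E^+)=\mathcal A$. To *remove* it is to replace $E$ by $(E^+)^\dagger$. By Theorem 1 and Lemma 4(b), the result is in $\mathcal E$. It retains the directed edges and the ancestor relation of $E^+$, so it has fewer bidirected edges than $E$.

Call $E$ *reduced* if the arrowhead at $x$ on $x\leftrightarrow y$ is never removable when $x$ is an ancestor of $y$. A *Verma triple* $(x,m,y)$ consists of the edges $x\to m\to y$ and $x\leftrightarrow y$.

**Lemma 7** *The marks made by R1–R3 hold in every $E\in\mathcal E$. R1 marks every unshielded collider of $E$.*

**Proof** *R1.* The set $\{x,w\}$ has witness $\{w\}$, $\{x\}$ or $\{x,w\}$ according as $x\to w$, $w\to x$ or $x\leftrightarrow w$. So $x$ is internal exactly when the edge is into $x$.

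If $p\ast\!\!\to q\leftarrow\!\!\ast\, r$ is unshielded, then $q$ together with its siblings among $p,r$ is a witness of $\{p,q,r\}$. So $q$ completes $\{p,r\}$, and R1 marks the collider.

Below, $C_u$ denotes a witness of $A+u$.

*R2.* Suppose $x\to y$. By acyclicity, $x\leftrightarrow w$. Both $x$ and $y$ are ancestors of $w\in A$, so $C_x$ and $C_y$ intersect by (W1). Then $C_x\cup C_y\cup\{w\}$ is connected, and neither $x$ nor $y$ is a sink of it. It is a witness of $A$, a contradiction.

*R3.* Let $W\ni x$ be a witness of $\{x,m,w\}$. Then $C=W\cup C_x$ is a witness of $A+x$, so $m\notin C$ by (W3). Thus $m$ is a proper ancestor of a sink of $W$. That sink cannot be $x$, so it is $w$, and $w\in C$.

If $y=w$, it follows that $y\in C$ and $m\ast\!\!\to y$. If $y\ne w$, then $x$ and $y$ are ancestors of $w$, so $C$ meets $C_y$ by (W1). Since $y\to w$, their union is again a witness of $A+x$, and we rename it $C$.

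In both cases $y\in C$ and $m\ast\!\!\to y$. An edge $m\leftrightarrow y$ would make $C+m$ a witness of $A$, so $m\to y$. Finally, (W3) excludes $x\to y$, and acyclicity excludes $y\to x$. ■

The next lemma is the main combinatorial step. It shows that whenever directing a bidirected edge would enlarge the model, the first two rules detect this.

**Lemma 8** *Let $x\leftrightarrow y$ be an edge of $E\in\mathcal E$. Suppose $y$ is not an ancestor of $x$ and the arrowhead at $x$ is not removable. Then $x$ completes a set $A$ such that some witness $C$ of $A+x$ contains $y$, and one of the following holds:*

(i) *$y\in A$;*

(ii) *$y$ completes $A$, and some $w\in A$ has $y\to w$ and $x\leftrightarrow w$.*

*In particular, R1 or R2 marks the arrowhead at $x$.*

**Proof** Let $E^+$ be $E$ with $x\to y$ added. Take $A_0\in\mathcal A(E^+)\setminus\mathcal A$, and let $C_0$ be its largest witness in $E^+$. Since $C_0$ is not a witness in $E$, it contains $y$. By maximality it contains $x$. It can then fail to be a witness in $E$ only if $x$ is a sink of $C_0$ in $E$ and $x\notin A_0$.

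Construct a path $y=w_0\to w_1\to\dots\to w_r$ in $C_0$ as follows. Let $K_i$ be the largest witness of $\{w_i\}$ in $E^+$. By (W2), $K_i\subseteq C_0$. If $w_i$ has a child in $C_0$ that has a sibling in $K_i$, take that child as $w_{i+1}$. Otherwise stop.

We have $\{x,y\}\subseteq K_0\subseteq K_1\subseteq\cdots$. In $E$, the set $K_i$ is a witness of $\{x,w_i\}$, so $x$ and $w_i$ are adjacent. Since $x$ is a sink of $C_0$ and not a descendant of $y$,

$$x\leftrightarrow w_i\quad\text{for every } i. \tag{2}$$

Write $w=w_r$ and $K=K_r$.

*Claim: in $E$, some parent or sibling $s\ne w$ of a member of $K$ is not adjacent to $w$.*

Suppose otherwise. We show that

$$C'=(C_0\setminus K)\cup\{w\}\cup\{a\in A_0: a\leftrightarrow w\}$$

is a witness of $A_0$ in $E$.

- *Connectedness.* Each district of $C_0\setminus K$ contains a vertex $s$ with a sibling in $K$. Maximality of $K$ excludes $s\to w$, and the stopping rule excludes $w\to s$. So $s\leftrightarrow w$.
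- *Sinks.* A vertex $p\in C'\setminus A_0$ differs from $x$, so in $E$ it has a child in $C_0$. If that child is outside $K$, it is in $C'$. If it is in $K$, then $p\ne w$ and $p\notin K$. Acyclicity of $E^+$ excludes $w\to p$, and maximality of $K$ excludes $p\leftrightarrow w$. So $p\to w$.
- *Coverage.* A vertex $a\in A_0-w$ that is neither in $C_0\setminus K$ nor a parent of that set is a parent of a member of $K$. So $a\to w$ or $a\leftrightarrow w$, and in either case $a\in C'\cup\mathrm{pa}(C')$.

This contradicts $A_0\notin\mathcal A$ and proves the claim.

By (2), $s\ne x$. Let $C=K$ if $s\in\mathrm{pa}(K)$, and $C=K+s$ otherwise. Then $C$ is a witness of $\{s,w,x\}$ in $E$, and it contains every $w_i$. Since $\{s,w\}\notin\mathcal A$, we can choose a maximal nonparametrizing set $A$ with

$$\{s,w\}\subseteq A\subseteq\{s,w_0,\dots,w_r\}.$$

The set $C$ is a witness of $A+x$.

Let $w_j$ be the first vertex of the path in $A$. If $j=0$, then (i) holds. Otherwise $w_0,\dots,w_{j-1}$ all complete $A$, and there are three cases.

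- If $y\to w_j$, then (ii) holds by (2).
- If $y$ and $w_j$ are not adjacent, then (i) holds for the set $\{y,w_j\}$, with witness $\{x,y,w_j\}$.
- If $y\leftrightarrow w_j$, take a witness of $A+w_i$ for each $i<j$. By (W1), all contain the last member of $A$. Their union together with $w_j$ is connected, and no $w_i$ with $i<j$ is a sink of it. It is a witness of $A$, which is impossible. ■

**Lemma 9** *Let $E\in\mathcal E$ be reduced.*

(a) *The recorded triples are exactly the Verma triples of $E$.*

(b) *Every mark in $Q$ holds in $E$.*

(c) *Every arrowhead on a bidirected edge of $E$ is removable or is marked in $Q$.*

**Proof** (a) Recorded triples are Verma triples by Lemma 7. Conversely, let $(x,m,y)$ be a Verma triple. Take $A,C,w$ from Lemma 8, with $w=y$ in case (i).

The set $A+m$ is not parametrizing. A witness not containing $m$ would be a witness of $A$. A witness containing $m$ would meet $C$ by (W1), because $x$ and $m$ are ancestors of $w\in A$. Its union with $C$ would contain $x\to m\to y$, and so would be a witness of $A$.

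Since $m\in\mathrm{pa}(C)$, the vertex $x$ completes $A+m$. In case (ii) so does $y$, since $m\to y$. Finally, $\{x,y,w\}$ is a witness of $\{x,m,w\}$ containing $x$. So R3 applies with the set $A+m$.

(b) Use induction on the applications of the rules. Lemma 7 covers R1–R3 and shows that the triple in R4 is a noncollider. In R5, an edge $q\to x$ would make $(p,q,x)$ an unrecorded Verma triple, contrary to (a).

(c) By Lemma 8, it remains to show that if $x\leftrightarrow y$ and $x$ is an ancestor of $y$, then the arrowhead at $y$ is marked. Take a shortest directed path $x=m_0\to m_1\to\dots\to m_r=y$. All its chords are bidirected. Let $j$ be the largest index such that $m_j$ is not a sibling of $x$, so $1\le j<r$. We show that $m_{i-1}\ast\!\!\to m_i$ and $x\ast\!\!\to m_i$ are marked for all $i>j$.

First let $i=j+1$. If $j=1$, then $(x,m_1,m_2)$ is a Verma triple. If $j>1$, then $(m_j,m_{j+1},x)$ is an unshielded collider. Either way both arrowheads are marked.

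Now assume the claim for some $i<r$. The triple $(m_{i-1},m_i,m_{i+1})$ is a Verma triple or an unshielded noncollider. So R3 or R4 marks $m_i\to m_{i+1}$. On $x\leftrightarrow m_i$, the arrowhead at $m_i$ is marked by induction. The arrowhead at $x$ is marked by Lemma 8, because $E$ is reduced. By (a), $(m_i,m_{i+1},x)$ was not recorded. Hence R5 marks $x\ast\!\!\to m_{i+1}$. ■

**Lemma 10** *If $z$ is a sink of $U$ in a reduced $E\in\mathcal E$, then $z$ is eligible in $U$.*

**Proof** All marks of $Q_z$ hold in $E$. We prove by induction that every forced pair $(s,c)$ has two properties. First, $s\to c$ in $E$. Second, after $s\leftrightarrow c$ is added to $E$, some set $A\notin\mathcal A$ has a witness containing $s$ and $c$. The first property proves the lemma.

*F1.* Take $A$ and $C$ from Lemma 8 for the edge $x\leftrightarrow y$. After adding either $x\leftrightarrow m$ or $m\leftrightarrow y$, the set $C+m$ is a witness of $A$.

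*F2.* The triple $(p,s,c)$ is not a collider by Lemma 7, so $s\to c$. Take $A=\{p,c\}$. The witness is $\{s,c\}$, together with $p$ if $p\leftrightarrow s$.

*F3.* Let $A$ and its witness $C$ be those for $(p,c)$. If $c\to s$, then $(p,c,s)$ is a Verma triple. If $s\leftrightarrow c$, then adding $s\to c$ either creates a cycle or makes $C+s$ a witness of $A$, since $p\leftrightarrow s\leftrightarrow c$. In both cases Lemma 9 shows that $c\ast\!\!\to s$ is marked in $Q$, contrary to F3. So $s\to c$, and after adding $s\leftrightarrow c$ the set $C+s$ is a witness of $A$. ■

Call a sequence of vertices *feasible* if it is a final segment of a topological order of some member of $\mathcal E$.

**Lemma 11** *If a listing $\beta$ of $O\setminus U$ is feasible and $z$ is eligible in $U$, then $(z,\beta)$ is feasible.*

**Proof** Among members of $\mathcal E$ having an order that ends in $\beta$, choose $E$ to minimize the number of descendants of $z$ in $U$. Subject to this, minimize the number of bidirected edges. Then $E$ is reduced. Moreover:

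> (∗) Let $u\leftrightarrow v$ with $u\in U$. If $u$ is not a descendant of $z$, or if $v\notin U$, then the arrowhead at $u$ is marked in $Q$.

Indeed, removing that arrowhead would preserve both the final segment $\beta$ and the descendants of $z$ in $U$. So it is not removable, and Lemma 9(c) applies.

It suffices to show that $z$ has no child in $U$. Suppose it has, and let $c$ be the earliest one in a topological order ending in $\beta$. Let $K$ be the district of $z$ in the set $\mathrm{pa}(c)$. Then $K\subseteq U$, and no member of $K-z$ is a descendant of $z$.

Say that $p$ *obstructs at* $q\in K$ in either of two cases:

- $p\to q$, and $p$ is not a parent of $c$;
- $p\leftrightarrow q$, $p\notin K$, and $p$ is not a sibling of $c$.

*Case 1: no vertex obstructs.* Let $E^+$ be $E$ with $z\leftrightarrow c$ added, and let $E'$ be $E^+$ with $z\to c$ deleted. Let $C$ be a witness of a set $A$ in $E^+$. If $c\notin C$, it is a witness in all three diagrams.

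Suppose $c\in C$. In $E$, every sibling of $K$ outside $K$ is a sibling of $c$, and $K\cup\mathrm{pa}(K)\subseteq\mathrm{pa}(c)$. So $C\setminus K$ is a witness of $A$ in $E$. It is also a witness in $E'$, once $z$ is added to it if $z\in A$.

The three diagrams therefore have the same parametrizing sets. By Theorem 1(a) and Lemma 4(b), $E'\in\mathcal E$. But $c$ is not a descendant of $z$ in $E'$, contrary to the choice of $E$.

*Case 2: some vertex obstructs.* Choose a shortest path $q_1\leftrightarrow\dots\leftrightarrow q_t=z$ in $K$ such that some $p$ obstructs at $q_1$. By (∗), all arrowheads on this path are marked in $Q_z$. By Lemma 9(b), no $c\ast\!\!\to q_i$ is marked in $Q$. We show that $(q_1,c)$ is forced. Then F3 forces $(z,c)$, contradicting eligibility.

Suppose $p$ is adjacent to $c$. If $p\to q_1$, then $p\leftrightarrow c$, so $(p,q_1,c)$ is a Verma triple. If $p\leftrightarrow q_1$, then $p$ is not a parent of $c$, because $p\notin K$. Hence $c\to p$, and $(q_1,c,p)$ is a Verma triple. In both cases F1 applies.

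Suppose $p$ is not adjacent to $c$. By F2, it is enough that $p\ast\!\!\to q_1$ be marked in $Q_z$. This follows from (∗) and the definition of $Q_z$ if $t=1$ or if $p\leftrightarrow q_1$. Otherwise $p\to q_1\leftrightarrow q_2$. Minimality of the path excludes $p\ast\!\!\to q_2$. So either $(p,q_1,q_2)$ is an unshielded collider, or $(q_2,p,q_1)$ is a Verma triple. The arrowhead is marked in both cases. ■

**Lemma 12** *Step E always finishes. The orders it can produce are exactly the topological orders of diagrams $G'$ with $\mathcal N(G')=\mathcal N(G)$. Given an order of such a $G'$, Step F outputs a member of $\mathcal E$ containing every directed edge of $G'$.*

**Proof** Let $\pi$ be a topological order of $G'$. Start from $(G')^\dagger\in\mathcal E$, and repeatedly remove a removable arrowhead at the earlier end of a bidirected edge. This terminates in a reduced $E_\pi\in\mathcal E$ that has order $\pi$ and contains the directed edges of $G'$.

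By Lemma 9(b) and (c), an edge of $E_\pi$ has an arrowhead at its earlier end exactly when that arrowhead is marked. So $E_\pi$ is the output of Step F for $\pi$. By Lemma 10, Step E can produce $\pi$.

Conversely, Lemma 11 shows that the sequence built by Step E is always feasible. It is therefore a final segment of some such $\pi$. By Lemma 10, the last member of $U$ in $\pi$ is eligible, so the step never gets stuck. ■

**Theorem 13** *Under the assumptions of Section 3, with a locally consistent score, in the large sample limit GNCI outputs a diagram $\hat G$ with*

$$\mathcal N(\hat G)=\mathcal N(G).$$

*It does not need to know $k$. After GES it performs $2^{O(k^2)}n$ tests, each on at most $k+1$ variables, and uses $2^{O(k^2)}\rho^{k+1}\,\mathrm{poly}(n,N)$ arithmetic operations. The degree of the polynomial does not depend on $k$.*

**Proof** Correctness follows from Lemmas 6 and 12.

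There are at most $n2^k$ windows and $2^{O(k^2)}$ diagrams over each. A test runs the recursion of Section 3 on a table with at most $\rho^{k+1}$ entries. Step C considers $2^{O(k)}n$ triples $(A,x,S)$. In a member of $\mathcal L$, every witness is a single vertex or a subset of one window, so witnesses can be found by enumeration. Steps D–F take time polynomial in $n$ and the number of triples. ■

Theorem 13 does not bound the time taken by *GES*. If a bound $k$ on the width is known, Step A can be omitted. In Step B use all sets of at most $2k+1$ variables, and in Step C let $\mathcal A$ range over sets of at most $k+1$ variables. The proof of Lemma 6 applies with any topological order, because $|A\cup F(v)|\le2k+1$. So for fixed $k$ the nested model can be learned in polynomial time from start to finish.

**Corollary 14** *Two diagrams have the same nested model if and only if they have the same parametrizing sets and agree on whether $x$ is internal to $S$, whenever $x$ completes $A$ and $S$ is a parametrizing set with $x\in S\subseteq A+x$. In particular, equivalence does not depend on the numbers of states.*

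**Proof** Necessity is Lemma 4. For sufficiency, Steps D–F receive the same input from both diagrams. By Lemma 12, their output has the model of each. ■

**Corollary 15** *After Step D, one can decide in polynomial time whether $x\to y$ occurs in some diagram with model $\mathcal N(G)$.*

**Proof** By Lemma 12, it occurs exactly when $x$ and $y$ are adjacent in $Q$, that edge has no arrowhead at $x$, and Step E can put $x$ before $y$.

To check the last condition, run Step E without choosing $x$ while $y\in U$. Suppose that a suitable order $\pi$ exists and that $y\in U$. The last member $z$ of $U$ in $\pi$ is not $x$. It is eligible in the initial segment of $\pi$ ending at $z$. Shrinking that segment to $U$ creates no new forced pairs, so $z$ is eligible in $U$. Thus the restricted run succeeds exactly when a suitable order exists. ■

## 5. An Example

Let the true diagram be (1). *GES* returns a complete pattern, and *GFCI* orients nothing.

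Steps B and C find that the only nonparametrizing sets are $\{a,y\}$ and $\{a,m,y\}$, and that $x$ completes both. These sets alone do not determine the model. The DAG with $a\to m\to y$, in which $x$ is a common child of the other three variables, has the same parametrizing sets. The difference is that $x$ is internal to $\{x,m\}$ in that DAG but not in (1).

R1 marks $a\ast\!\!\to x$, $y\ast\!\!\to x$ and $x\to m$. Since $x$ is internal to $\{x,m,y\}$, R3 marks $m\to y$ and $x\leftrightarrow y$. In Step E, clause F1 keeps $x$ before $m$ and $m$ before $y$, while F3 keeps $a$ before $m$. The output is (1), or (1) with $a\leftrightarrow x$ in place of $a\to x$.

Now take any diagram with this nested model. By Lemma 12 its orders end in $m,y$, and it does not contain $x\to a$ or $x\to y$. Since $x$ is not internal to $\{x,m\}$, it contains $x\to m$. A witness of $\{a,x,y\}$ puts $x$ in the district of $y$. That district cannot also contain $m$, or it would be a witness of $\{a,m,y\}$. The district factorization therefore gives

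$$P(y\mid do(m))=\sum_{a,x}P(a,x)\,P(y\mid a,x,m)$$

in every such diagram. The effect is identified although the distribution has no conditional independence at all.

## 6. Discussion

In *GFCI*, the DAG search supplies candidate adjacencies and some colliders. Lemma 6 shows that it also tells us where to look for every remaining equality constraint. The resulting local models need not resemble the true diagram, and the reweightings they use need not be causally valid. By Lemma 4, any of them that excludes a set gives correct information about the vertices completing that set. This is what allows Verma constraints to be used before the graph is known.

The guarantee has the same pointwise, large sample character as the guarantee for *GFCI*. We have not implemented the algorithm or studied its accuracy on finite samples. Enumeration in Step B is practical only for small width, and weak constraints may need large samples.

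The proofs cover positive discrete distributions without selection bias. The algorithm does not use inequality constraints, or constraints that arise only from linearity or from latent variables with few states.
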